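\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\M}{C_{max}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf On the Exact Rate at Which Backward Reachable Sets Converge to the Maximal Robust Controlled Invariant Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the backward reachable sets $C_k$ of a target $C_0$ for discrete-time linear systems with a compact convex safe set and bounded additive or parametric disturbances. For additive disturbances, Liu and Ozay bounded the Hausdorff distance from $C_k$ to the maximal robust controlled invariant set (RCIS) by a decaying exponential, provided that $C_0$ is a compact convex RCIS lying in the interior of some $C_k$. We keep the interior condition, drop the convexity and invariance of $C_0$, and determine the rate exactly. The $k$th root of the distance tends to a number $\rho<1$ that does not depend on $C_0$, and the distance is at least a constant times $\rho^k$ at every step. We identify $\rho$ as the largest growth rate of a branching adjoint system on the boundary of the maximal RCIS. For convex targets, the sets $C_0$, $C_N$, $C_{2N}$ give an upper bound on $\rho$ that converges to $\rho$ as $N$ grows. For rational polytopic data and a given rational polytopic maximal RCIS, $\rho$ is a computable algebraic number without disturbances, whereas testing $\rho=1/4$ is undecidable with them.
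\end{abstract}

\section{Introduction}
The maximal robust controlled invariant set (RCIS) of a constrained system consists of the states from which safety can be enforced forever. It is rarely available in closed form, and is usually approximated by backward reachable sets, either from outside \cite{bertsekas} or from inside \cite{desantis,rungger}. The inner approximations are also the feasible sets of a robust model predictive controller (MPC) that optimizes over feedback policies under a terminal constraint. Their speed of convergence thus decides how many set operations, or how long a horizon, a given accuracy requires.

Several upper bounds on the error are known. For controllable systems without disturbances, Cwikel and Gutman \cite{cwikel} prove geometric convergence, and Schulze Darup and Cannon \cite{darup} extend their estimate to contractive sets and singular system matrices. The closest work is by Liu and Ozay \cite{liu}, who allow additive disturbances. They show that if a compact convex RCIS $C_0$ lies in the interior of one of its backward reachable sets $C_k$, then the Hausdorff distance to the maximal RCIS $\M$ obeys
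\begin{align}\label{eqn:old}
d_H(C_{N_0+kN},\M)\le c\,a^k
\end{align}
for some $N_0$, $N$, $c$ and $a<1$. They leave the estimation of these constants open, and later compute bounds of a similar form for a disturbance-free auxiliary system \cite{preview}. These theorems do not give a lower bound on the error, identify the true rate, or tell whether a better target would improve it.

Our main contribution is the exact rate. Let the safe set be compact and convex, and let $C_0$ be any nonempty compact set that satisfies the interior condition of \cite{liu}. We prove that $d_H(C_k,\M)^{1/k}$ converges, that its limit $\rho$ is the same for all such $C_0$, and that $\rho$ is given by a variational formula over adjoint trajectories. The disturbance may also enter the system matrices. For convex $C_0$, we obtain error bounds from three iterates, without knowing $\M$, whose rate is arbitrarily close to $\rho$. We are not aware of an earlier general formula for the rate, even for systems without disturbances.

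Section \ref{sec:prelim} sets up the problem. Section \ref{sec:main} presents the results, and Section \ref{sec:pf} derives the main one from two estimates. An example, a comparison with earlier work and concluding remarks follow in Sections \ref{sec:ex}--\ref{sec:con}. The remaining proofs are collected in the Appendix.

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for its closed unit ball, $e_i$ for the coordinate vectors and $\one$ for the vector of ones. Sums of sets are Minkowski sums, and vector inequalities are entrywise. The point-to-set distance $\dist$ and the Hausdorff distance $d_H$ are infinite if a set is empty. For a convex set $X$, the support function is $h_X(p)=\sup_{x\in X}p^\top x$, and the normal cone at $x\in X$ is $\Nc_X(x)=\{p\mid p^\top x=h_X(p)\}$. The statement $p\in\Nc_X(x)$ includes $x\in X$. We set $0^0=1$.

\section{Preliminaries}\label{sec:prelim}
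The system has state $x\in\R^n$, input $u\in\R^m$ and disturbance $d\in D\subseteq\R^l$. With $z=(x,u)$, the next state is
\begin{align}\label{eqn:sys}
f(z,d)=A(d)x+B(d)u+Ed .
\end{align}
We put $G(d)=[A(d)\ \ B(d)]$. The pair $z$ must stay in a safe set $S_{xu}$, and $u$ is chosen before $d$ is known. We call the system \emph{additive} if $A$ and $B$ are constant, as in \cite{liu}.

\begin{assumption}\label{asp:cpt}
The set $S_{xu}$ is nonempty, compact and convex, $D$ is nonempty and compact, and $G$ is continuous.
\end{assumption}

\begin{definition}
The \emph{one-step backward reachable set} of $X\subseteq\R^n$ is
\begin{align*}
\Pre(X)=\{x\mid \exists\, z=(x,u)\in S_{xu},\ f(z,D)\subseteq X\}.
\end{align*}
A set $C$ is an \emph{RCIS} if $C\subseteq\Pre(C)$. The union $\M$ of all RCISs is the \emph{maximal RCIS}.
\end{definition}

The set $\M$ is compact and convex, and $\Pre(\M)=\M$ (Lemma \ref{lem:basic}). The \emph{inside-out} iteration starts from a target $C_0$ and forms $C_k=\Pre^k(C_0)$. The \emph{outside-in} iteration starts from the projection $O_0$ of $S_{xu}$ onto the states and forms $O_k=\Pre^k(O_0)\supseteq\M$.

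\begin{definition}
A \emph{seed} is a nonempty compact set $C_0$ such that $C_0\subseteq\inte(C_{k_0})$ for some $k_0\ge1$.
\end{definition}

The targets in \cite[Theorem 1]{liu} are the seeds that are convex RCISs. For any seed, $\bigcup_{k\ge0}C_k$ is an RCIS, because $C_0\subseteq C_{k_0}$. Hence $C_k\subseteq\M$ for all $k$, and
\begin{align}\label{eqn:delta}
C_0+\delta\Ball\subseteq\M\quad\text{for some }\delta>0 .
\end{align}
Since $C_0\subseteq C_{jk_0}$ for all $j$ and $\Pre(\emptyset)=\emptyset$, no $C_k$ is empty. In particular $C_1\ne\emptyset$, so the following assumption holds automatically whenever a seed exists.

\begin{assumption}\label{asp:sl}
Some $\bar z=(\bar x,\bar u)\in S_{xu}$ satisfies $f(\bar z,D)\subseteq\inte(\M)$.
\end{assumption}

We address two questions.

\smallskip
\noindent\fbox{\parbox{0.46\textwidth}{\emph{(i) At what rate, exactly, do the backward reachable sets of a seed approach $\M$? (ii) Can that rate be certified from finitely many of them?}}}

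\section{Main Result}\label{sec:main}
A planar example shows what a formula for the rate has to account for.

\begin{example}\label{ex:1}
Fix $w\in[0,1/4)$ and consider
\begin{align*}
f(z,d)=\begin{bmatrix}2&-2\\2&2\end{bmatrix}x+u+d,
\end{align*}
with $\|x\|_\infty\le1$, $\|u\|_1\le1$ and $\|d\|_1\le w$. For $\alpha\le\beta\le2\alpha$, let $P(\alpha,\beta)$ be the octagon $\{\|x\|_\infty\le\alpha,\ \|x\|_1\le\beta\}$. The parameters of such octagons add under Minkowski sums. Moreover $\|Ax\|_\infty=2\|x\|_1$ and $\|Ax\|_1=4\|x\|_\infty$. For $w\le\alpha\le1$, it follows that $\Pre(P(\alpha,\beta))=P(\alpha^+,\beta^+)$, where
\begin{align}\label{eqn:oct}
\begin{split}
\alpha^+&=\big(1+\min(\beta-w,\,2\alpha-2w)\big)/4,\\
\beta^+&=(1+\alpha-w)/2 .
\end{split}
\end{align}
This map contracts the maximum norm by the factor $1/2$. As $O_0=P(1,2)$, its fixed point describes $\M$. The set $C_0=D=P(w,w)$ is a seed, since $C_1=P(1/4,1/2)$. Both parameter errors of $C_k$ stay positive, and the larger one is comparable to $d_H(C_k,\M)$.

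\underline{Case 1}: $w<1/8$. The fixed point is $\frac{1-w}{7}(3,5)$. Near it, the minimum in \eqref{eqn:oct} equals its first argument, so two steps divide both errors by $8$. The rate is $1/\sqrt8$, which is the spectral radius of $A^{-1}$.

\underline{Case 2}: $w\ge1/8$. The fixed point is $(\frac12-w,\frac34-w)$, and there the minimum equals its second argument. Each step therefore leaves at least half of the error in $\alpha$. The rate is $1/2$.
\end{example}

So the rate is not determined by $(A,B)$, and it can jump as the disturbance grows. In Case 2, the controller has to guard against two disturbances that push the state onto two different facets. We capture this with an adjoint equation that is allowed to branch. Let $b=1$ if $D$ is a singleton and $b=n+m$ otherwise.

\begin{definition}\label{def:tree}
An \emph{adjoint tree} of depth $k\le\infty$ assigns a state $x_\sigma$ and a costate $p_\sigma\in\R^n$ to each finite word $\sigma$ over $\{1,\dots,b\}$ of length $|\sigma|\le k$. For $|\sigma|<k$ it also assigns $z_\sigma=(x_\sigma,u_\sigma)\in S_{xu}$ and $d_{\sigma1},\dots,d_{\sigma b}\in D$, such that $x_{\sigma j}=f(z_\sigma,d_{\sigma j})$ and
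\begin{align}\label{eqn:adj}
(p_\sigma,0)-\sum_{j=1}^bG(d_{\sigma j})^\top p_{\sigma j}\in\Nc_{S_{xu}}(z_\sigma).
\end{align}
The root is the empty word $\emptyset$. The tree is \emph{extremal} if $p_\sigma\in\Nc_{\M}(x_\sigma)$ for all $\sigma$. Its \emph{mass} at level $i$ is $\mu_i=\sum_{|\sigma|=i}\|p_\sigma\|$.
\end{definition}

For $b=1$ the tree is a path, and \eqref{eqn:adj} is the usual discrete-time maximum principle. Let $a_k$ be the supremum of $\mu_k$ over the extremal trees of depth $k$ with $\mu_0\le1$, and put
\begin{align}\label{eqn:rho}
\rho=\inf_{k\ge1}a_k^{1/k}.
\end{align}
No target appears in this definition.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asp:cpt}, let $C_0$ be a seed and let $\delta$ satisfy \eqref{eqn:delta}. Then $\rho<1$, and for every $r>\rho$ there is $c>0$ such that
\begin{align}\label{eqn:main}
\delta\rho^k\le d_H(C_k,\M)\le c\,r^k\quad\text{for all }k\ge0 .
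\end{align}
In particular, $\lim_{k\to\infty}d_H(C_k,\M)^{1/k}=\rho$ for every seed.
\end{theorem}

If $\rho>0$, reaching accuracy $\epsilon$ therefore takes $(1+o(1))\log\epsilon/\log\rho$ steps as $\epsilon\to0$, whichever seed is used. If $\rho=0$, every seed converges faster than any exponential.

Formula \eqref{eqn:rho} involves the unknown set $\M$. The next result recovers $\rho$ from the iterates alone. For a convex seed with $C_0\subseteq\inte(C_N)$, define
\begin{align}\label{eqn:gamma}
\gamma_N=\max_{\|p\|=1}\frac{h_{C_{2N}}(p)-h_{C_N}(p)}{h_{C_N}(p)-h_{C_0}(p)} .
\end{align}

\begin{theorem}\label{thm:cert}
Under Assumption \ref{asp:cpt}, let $C_0$ be a convex seed. Then $\gamma_N$ is defined for all large $N$, and $\gamma_N^{1/N}\to\rho$. Whenever it is defined, $\gamma_N\ge\rho^N$. If also $\gamma_N<1$, then for all $j\ge0$,
\begin{align}\label{eqn:cert}
d_H(C_{jN},\M)\le\frac{\gamma_N^{\,j}}{1-\gamma_N}\,d_H(C_0,C_N).
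\end{align}
\end{theorem}

For $\gamma\ge0$, we have $\gamma_N\le\gamma$ exactly when $C_{2N}+\gamma C_0\subseteq(1+\gamma)C_N$. If the three sets are polytopes, the maximum in \eqref{eqn:gamma} is thus attained at a facet normal of $C_N$, and two linear programs per facet evaluate it. This supplies the constants in \eqref{eqn:old}, with a rate as close to the true one as desired.

The number $\rho$ also decides whether any seed exists, and it bounds the rate of the outside-in iteration.

\begin{theorem}\label{thm:char}
Let Assumptions \ref{asp:cpt} and \ref{asp:sl} hold.

(a) Some infinite extremal tree has $\mu_0=1$ and $\mu_k\ge\rho^k$ for all $k$. Its root state $x^*$ satisfies $\dist(x^*,\Pre^k(X))\ge\delta\rho^k$ whenever $\delta>0$ and $X+\delta\Ball\subseteq\M$. Moreover, $\rho$ is the maximum of $\limsup_k\mu_k^{1/k}$ over all infinite extremal trees.

(b) A seed exists if and only if $\rho<1$. In that case, for each $r\in(\rho,1)$ some nonempty compact convex RCIS $\Omega\subseteq\inte(\M)$ satisfies
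\begin{align}\label{eqn:cw}
r\Omega+(1-r)\M\subseteq\Pre(\Omega),
\end{align}
and for $0\le r<\rho$ none does.

(c) For all $k$, $d_H(O_k,\M)\le a_k\,d_H(O_0,\M)$. For every seed, with $\delta$ as in \eqref{eqn:delta},
\begin{align*}
d_H(O_k,\M)\le\delta^{-1}d_H(O_0,\M)\,d_H(C_k,\M).
\end{align*}
\end{theorem}

One may ask whether \eqref{eqn:rho} reduces to a finite eigenvalue problem, and whether \eqref{eqn:main} holds with $r=\rho$. The last result of this section addresses both points.

\begin{theorem}\label{thm:limits}
(a) Let Assumptions \ref{asp:cpt} and \ref{asp:sl} hold, let $D=\{0\}$, and let $\M$ be a polytope with $F$ nonempty faces. Then $\rho$ is the largest $r>0$ for which an extremal path of some depth $1\le T\le F$ satisfies
\begin{align}\label{eqn:cycle}
x_T=x_0,\qquad p_T=r^Tp_0\ne0,
\end{align}
and $\rho=0$ if there is no such $r$. If $A$, $B$ are rational and $S_{xu}$, $\M$ are rational polytopes, then $\rho$ is an algebraic number computable from these data.

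(b) No algorithm decides whether $\rho=1/4$ for additive systems with rational matrices and rational polytopes $S_{xu}$, $D$. This remains so if $\M=O_0$ and a rational polytopic RCIS seed with $k_0=1$ is supplied.

(c) Let $r\in[0,1)$, and let $\epsilon_k\in(0,(1-r)/2)$ decrease to $0$. Some scalar system with $D=\{0\}$ satisfying Assumption \ref{asp:cpt} has $\rho=r$ and a seed with $d_H(C_k,\M)\ge(r+\epsilon_k)^k$ for all $k$.
\end{theorem}

By (c), no subexponential factor times $\rho^k$ is an upper bound for all systems covered by Theorem \ref{thm:main}.

\section{Proof of the main result}\label{sec:pf}
The proof has two steps. The first shows that every extremal tree keeps the backward reachable sets away from its root.

\begin{theorem}\label{thm:low}
Under Assumptions \ref{asp:cpt} and \ref{asp:sl}, the numbers $a_k$ are finite and $a_k^{1/k}\to\rho$. If $\delta>0$ and $X+\delta\Ball\subseteq\M$, then each extremal tree of depth at least $k$ with $\mu_0\le1$ satisfies $\dist(x_\emptyset,\Pre^k(X))\ge\delta\mu_k$. Consequently,
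\begin{align}\label{eqn:low}
d_H(\Pre^k(X),\M)\ge\delta a_k\ge\delta\rho^k .
\end{align}
\end{theorem}

The idea is to start at a point of $\Pre^k(X)$ and play the disturbances of the tree. By \eqref{eqn:adj}, the costate-weighted gap between the two families of states cannot increase from one level to the next. At the leaves it is at least $\delta\mu_k$.

The second step shows that, near $\M$, nothing else slows the iteration down. Let $\mathcal K_\eta$ be the family of nonempty compact convex sets $X\subseteq\M$ with $d_H(X,\M)\le\eta$.

\begin{theorem}\label{thm:up}
Let Assumptions \ref{asp:cpt} and \ref{asp:sl} hold.

(a) For $k\ge1$ and $a>a_k$ there is $\eta>0$ such that $d_H(\Pre^k(X),\M)\le a\,d_H(X,\M)$ for all $X\in\mathcal K_\eta$.

(b) If $\rho<r<1$, there are $c,\eta>0$ such that $d_H(\Pre^k(X),\M)\le c\,r^k$ for all $X\in\mathcal K_\eta$ and $k\ge0$.
\end{theorem}

Here the idea is that the Lagrange multipliers for the worst direction of $\Pre^k(X)$ form an adjoint tree, whose mass bounds the amplification of the error. As $X$ tends to $\M$, these trees accumulate at extremal ones. Both theorems are proved in full in the Appendix.

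\begin{proof}[Proof of Theorem \ref{thm:main}]
Recall that Assumption \ref{asp:sl} holds. The lower bound is \eqref{eqn:low}. Let $N=k_0$, let $\Delta$ be the diameter of $\M$, and choose $\epsilon\in(0,\Delta)$ with $C_0+\epsilon\Ball\subseteq C_N$. For $t=1-\epsilon/\Delta$,
\begin{align*}
tC_0+(1-t)\M\subseteq C_0+\epsilon\Ball\subseteq C_N .
\end{align*}
Fix $x_0\in C_0$. Lemma \ref{lem:basic}(d), which does not need $C_0$ to be convex, gives
\begin{align*}
X_j:=t^jx_0+(1-t^j)\M\subseteq C_{jN}\subseteq\M .
\end{align*}
The set $X_j$ is compact and convex, and $d_H(X_j,\M)\le t^j\Delta$. By \eqref{eqn:low}, $\delta\rho^{jN}\le t^j\Delta$ for all $j$. Hence $\rho^N\le t<1$.

For the upper bound we may assume $r<1$. Take $c$ and $\eta$ from Theorem \ref{thm:up}(b), and fix $j$ with $t^j\Delta\le\eta$. Since $\Pre^k(X_j)\subseteq C_{jN+k}\subseteq\M$, we get $d_H(C_{jN+k},\M)\le c\,r^k$ for all $k$. The finitely many earlier sets are nonempty subsets of $\M$, so enlarging $c$ proves \eqref{eqn:main}.
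\end{proof}

\section{Numerical Example}\label{sec:ex}
We return to Example \ref{ex:1}. All values below are exact and follow from \eqref{eqn:oct}.

For $w=0$, the parameters of $C_0$, $C_1$, $C_2$ and $C_4$ are $(0,0)$, $(\frac14,\frac12)$, $(\frac38,\frac58)$ and $(\frac{27}{64},\frac{45}{64})$. Thus $\gamma_1=1/2$ and $\gamma_2=1/8$. The bound $\gamma_2^{1/2}$ already equals $\rho$. Since $C_{2j}=(1-8^{-j})\M$, \eqref{eqn:cert} is an equality for $N=2$.

For $w=1/5$, the parameters of $C_0$, $C_1$, $C_2$ are $(0.2,0.2)$, $(0.25,0.5)$, $(0.275,0.525)$, so $\gamma_1=1/2$. A matching extremal tree in $\M=P(0.3,0.55)$ is built as follows. At a state $(0.3,\xi)$ with $|\xi|\le1/4$ and costate $e_1$, take $u=(2\xi-\frac12,-2\xi-\frac12)$, so that $Ax+u=(0.1,0.1)$. The disturbances $e_1/5$ and $e_2/5$ lead to $(0.3,0.1)$ and $(0.1,0.3)$. Give these children the costates $e_1/4$ and $e_2/4$, and the other children zero. Then \eqref{eqn:adj} holds. The data are invariant under quarter turns, so the step can be repeated at both children, which gives $\mu_k=2^{-k}$.

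Here \eqref{eqn:delta} holds with $\delta=0.1$, and the distance from the root $(0.3,0)$ to $C_k$ is $0.1\cdot2^{-k}$. The bound in Theorem \ref{thm:char}(a) is thus attained at every step.

\section{Discussion}\label{sec:dis}
Theorem \ref{thm:main} contains \cite[Theorem 1]{liu}. It also shows that every bound \eqref{eqn:old} has $a^{1/N}\ge\rho$, and that every rate above $\rho$ is achieved. The interior condition itself is retained. We make no claim about targets that touch the boundary of $\M$.

In one special case the rate is an eigenvalue modulus. Take an additive system with a seed, $S_{xu}=X\times U$ and $\M\subseteq\inte(X)$. Then \eqref{eqn:adj} forces $p_\sigma=A^\top\sum_jp_{\sigma j}$ on extremal trees. Every vector is the root costate of such a tree (Lemma \ref{lem:mult}), so $A$ is invertible and $a_k\ge\|A^{-k}\|$, with equality if $b=1$. Without disturbances, $\rho$ is then the spectral radius of $A^{-1}$. Example \ref{ex:1} shows that branching can make it larger.

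Several tools come from earlier work. The concavity of $\Pre$ underlies \cite{liu}, and iterating it as in Lemma \ref{lem:basic}(d) is a classical device for monotone concave operators \cite{kras}. Akian, Gaubert and Nussbaum \cite{agn} bound the convergence rate of a nonexpansive semidifferentiable map by the spectral radius of its semidifferential. Cavalcante and Sta\'nczak \cite{cav} give spectral lower bounds for concave iterations in finite dimension. Extremal trees play the role of the derivative here, but we assume neither nonexpansiveness nor semidifferentiability, and our two bounds have the same exponent.

Theorem \ref{thm:char}(b) is a formula of Collatz--Wielandt type \cite{agncw}, and Theorem \ref{thm:char}(a) parallels the existence of a fastest infinite product for the joint spectral radius \cite{jungers}. Estimate \eqref{eqn:cert} resembles the bounds from successive differences used in value iteration \cite{puterman}. The reset matrix in the proof of Theorem \ref{thm:limits}(b) is adapted from Blondel and Tsitsiklis \cite{bt}.

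\section{Conclusion}\label{sec:con}
For linear systems with a compact convex safe set and bounded disturbances, the backward reachable sets of all seeds approach the maximal RCIS at one common rate, the largest growth rate of an extremal tree. For robust MPC, this means that exchanging one seed for another as terminal set cannot change the exponent with which the feasible set fills $\M$. For convex seeds, Theorem \ref{thm:cert} approximates this rate from above. We do not know whether polytopic data always admit an error bound of the form $\rho^k$ times a polynomial when $\rho>0$.

\begin{thebibliography}{99}
\bibitem{bertsekas} D. Bertsekas, ``Infinite time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol. 17, 1972.
\bibitem{desantis} E. De Santis, M. D. Di Benedetto, and L. Berardi, ``Computation of maximal safe sets for switching systems,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
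\bibitem{rungger} M. Rungger and P. Tabuada, ``Computing robust controlled invariant sets of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{cwikel} M. Cwikel and P.-O. Gutman, ``Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{darup} M. Schulze Darup and M. Cannon, ``On the computation of $\lambda$-contractive sets for linear constrained systems,'' arXiv:1606.02919, 2016.
\bibitem{liu} Z. Liu and N. Ozay, ``On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems,'' arXiv:2207.04726, 2022.
\bibitem{preview} Z. Liu and N. Ozay, ``Quantifying the value of preview information for safety control,'' arXiv:2303.10660, 2023.
\bibitem{kras} M. A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.
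\bibitem{agn} M. Akian, S. Gaubert, and R. Nussbaum, ``Uniqueness of the fixed point of nonexpansive semidifferentiable maps,'' arXiv:1201.1536, 2012.
\bibitem{cav} R. L. G. Cavalcante and S. Sta\'nczak, ``Spectral radii of asymptotic mappings and the convergence speed of the standard fixed point algorithm,'' arXiv:1803.05671, 2018.
\bibitem{agncw} M. Akian, S. Gaubert, and R. Nussbaum, ``A Collatz--Wielandt characterization of the spectral radius of order-preserving homogeneous maps on cones,'' arXiv:1112.5968, 2011.
\bibitem{jungers} R. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{bt} V. Blondel and J. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Syst. Control Lett.}, vol. 41, pp. 135--140, 2000.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
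\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. Univ. of California Press, 1951.
\bibitem{bc} V. Blondel and V. Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol. 36, pp. 231--245, 2003.
\end{thebibliography}

\appendix

\subsection{Backward reachable sets and adjoint trees}
Assumption \ref{asp:cpt} is in force throughout. We use three elementary facts. If $p\in\Nc_Y(x)$, then
\begin{align}
p^\top(x-y)&\ge\delta\|p\|\quad\text{if }y+\delta\Ball\subseteq Y,\label{eqn:n1}\\
p^\top(y-x)&\le\|p\|\dist(y,Y)\quad\text{for all }y.\label{eqn:n2}
\end{align}
For nonempty compact convex sets $X\subseteq Y$, $d_H(X,Y)$ is the maximum of $h_Y-h_X$ on the unit sphere. Therefore
\begin{align}\label{eqn:n3}
y+d_H(X,Y)\Ball\subseteq Y\ \Longrightarrow\ y\in X .
\end{align}

For additive systems, parts (a)--(c) of the first lemma can be found in \cite{liu}.

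\begin{lemma}\label{lem:basic}
(a) $\Pre$ preserves inclusion, compactness and convexity.

(b) For all sets $X$, $Y$, all $t\in[0,1]$ and all $k$,
\begin{align*}
t\Pre^k(X)+(1-t)\Pre^k(Y)\subseteq\Pre^k(tX+(1-t)Y).
\end{align*}

(c) $\M$ is compact and convex, and $\Pre(\M)=\M$.

(d) If $t\in[0,1]$ and $tX+(1-t)\M\subseteq\Pre^N(X)$, then $t^jX+(1-t^j)\M\subseteq\Pre^{jN}(X)$ for all $j\ge0$.
\end{lemma}
\begin{proof}
(a) $\Pre(X)$ is the projection of the intersection of $S_{xu}$ with the preimages of $X$ under the affine maps $f(\cdot,d)$.

(b) For $k=1$, take the convex combination of the two state-input pairs. It lies in $S_{xu}$, and $f(\cdot,d)$ is affine. Induction and (a) give the general case.

(c) The closed convex hull $K$ of $\M$ is compact. By (a), $\Pre(K)$ is a compact convex set containing $\M$, so it contains $K$. Thus $K$ is an RCIS and $K=\M$. By monotonicity $\Pre(\M)$ is an RCIS as well, so it equals $\M$.

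(d) If the claim holds for $j$, then by (a)--(c) the set $\Pre^{(j+1)N}(X)$ contains $t^j\Pre^N(X)+(1-t^j)\M$. This in turn contains $t^{j+1}X+(1-t^{j+1})\M$.
\end{proof}

Under Assumption \ref{asp:sl} we have $\bar x\in\M$, and we fix $\kappa>0$ with $f(\bar z,D)+2\kappa\Ball\subseteq\M$. Let $\Delta$ be the diameter of $\M$ and $L=\Delta/\kappa>1$. The next three lemmas use this assumption.

\begin{lemma}\label{lem:lip}
If $X\in\mathcal K_\kappa$, then $f(\bar z,D)+\kappa\Ball\subseteq X$ and $d_H(\Pre(X),\M)\le L\,d_H(X,\M)$.
\end{lemma}
\begin{proof}
The inclusion follows from \eqref{eqn:n3}. Let $\epsilon=d_H(X,\M)$ and $t=\epsilon/\kappa$. For $x\in\M$, choose $z=(x,u)\in S_{xu}$ with $f(z,D)\subseteq\M$. The pair $z'=(1-t)z+t\bar z\in S_{xu}$ satisfies $f(z',D)+\epsilon\Ball\subseteq\M$, so $f(z',D)\subseteq X$ by \eqref{eqn:n3}. Its state lies in $\Pre(X)$, within $t\Delta=L\epsilon$ of $x$.
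\end{proof}

\begin{lemma}\label{lem:comp}
(a) For any adjoint tree of depth $k$, any set $X$ and any $x'\in\Pre^k(X)$, there are points $x'_\sigma\in X$, $|\sigma|=k$, with
\begin{align}\label{eqn:comp}
p_\emptyset^\top(x_\emptyset-x')\ge\sum_{|\sigma|=k}p_\sigma^\top(x_\sigma-x'_\sigma).
\end{align}

(b) Suppose a node of an adjoint tree has $x_\sigma\in\M$, and $p_{\sigma j}\in\Nc_Y(x_{\sigma j})$ for all $j$, where $Y\in\mathcal K_\kappa$. Then $\sum_j\|p_{\sigma j}\|\le L\|p_\sigma\|$.
\end{lemma}
\begin{proof}
(a) Put $x'_\emptyset=x'$. Given $x'_\sigma\in\Pre^{k-|\sigma|}(X)$ with $|\sigma|<k$, choose $z'_\sigma\in S_{xu}$ with state $x'_\sigma$ and $f(z'_\sigma,D)\subseteq\Pre^{k-|\sigma|-1}(X)$. Set $x'_{\sigma j}=f(z'_\sigma,d_{\sigma j})$. The vector in \eqref{eqn:adj} has a nonnegative inner product with $z_\sigma-z'_\sigma$, and $G(d_{\sigma j})(z_\sigma-z'_\sigma)=x_{\sigma j}-x'_{\sigma j}$. Hence
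\begin{align*}
p_\sigma^\top(x_\sigma-x'_\sigma)\ge\sum_jp_{\sigma j}^\top(x_{\sigma j}-x'_{\sigma j}).
\end{align*}
Summing over $|\sigma|<k$ gives \eqref{eqn:comp}.

(b) Apply (a) to the node and its children, with $X=f(\bar z,D)$ and $x'=\bar x$. The left side is at most $\Delta\|p_\sigma\|$. By Lemma \ref{lem:lip} and \eqref{eqn:n1}, the right side is at least $\kappa\sum_j\|p_{\sigma j}\|$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $X\in\mathcal K_\kappa$ and $p\in\Nc_{\Pre(X)}(x)$. Then $(x,p)$ is the root of an adjoint tree of depth one with $p_j\in\Nc_X(x_j)$ for all $j$. In particular, every $(x,p)$ with $p\in\Nc_{\M}(x)$ is the root of an infinite extremal tree.
\end{lemma}
\begin{proof}
The set $Y=\{z'\mid f(z',D)\subseteq X\}$ is closed and convex. By Lemma \ref{lem:lip} and the boundedness of $G$, we have $\bar z\in\inte(Y)$. So $\inte(Y)$ meets the relative interior of $S_{xu}$. Choose $z=(x,u)\in S_{xu}\cap Y$. Normal cones add under the intersection of convex sets whose relative interiors meet \cite[Corollary 23.8.1]{rock}, so
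\begin{align*}
(p,0)\in\Nc_{S_{xu}\cap Y}(z)=\Nc_{S_{xu}}(z)+\Nc_Y(z).
\end{align*}
It remains to write any $q\in\Nc_Y(z)$ as $\sum_{j=1}^bG(d_j)^\top p_j$ with $p_j\in\Nc_X(f(z,d_j))$.

On the compact set $K=\{g\mid\|g\|=1\}\times D$, the function $\varphi(g,d)=h_X(g)-g^\top f(z,d)$ is continuous and nonnegative. It vanishes exactly when $g\in\Nc_X(f(z,d))$. Let
\begin{align*}
Q=\{G(d)^\top g\mid(g,d)\in K,\ \varphi(g,d)=0\}.
\end{align*}
This set is compact, and each $v=G(d)^\top g$ in it satisfies
\begin{align*}
v^\top(\bar z-z)=g^\top f(\bar z,d)-h_X(g)\le-\kappa .
\end{align*}
Hence the convex cone generated by $Q$ is closed. It is $\{0\}$ if $Q$ is empty.

Suppose $q$ is not in this cone. By separation, some $\xi$ has $q^\top\xi>0$ and $v^\top\xi\le0$ on $Q$. After adding a small positive multiple of $\bar z-z$ to $\xi$, we have $q^\top\xi>0$ and $v^\top\xi<0$ on $Q$. Then $\varphi$ is bounded away from zero on the compact part of $K$ where $g^\top G(d)\xi\ge0$. So $s\,g^\top G(d)\xi\le\varphi(g,d)$ on all of $K$ for some $s>0$. This says that $z+s\xi\in Y$, which contradicts $q\in\Nc_Y(z)$.

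By Carath\'eodory's theorem for cones, $q$ is a nonnegative combination of at most $n+m$ points of $Q$. Unused children receive any disturbance and zero costate. If $D$ is a singleton, all the terms come from one normal cone and can be merged. The last claim follows by repeating the construction with $X=\M$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:cert}--\ref{thm:up}}
We begin with the two theorems on which Theorem \ref{thm:main} rests.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:low}}]
Extremal trees exist by Lemma \ref{lem:mult}. By Lemma \ref{lem:comp}(b) with $Y=\M$, they satisfy $\mu_{i+1}\le L\mu_i$. Thus $a_k\le L^k$, and all costates below a zero costate vanish. Multiplying all costates by a positive number preserves extremality, so $\mu_k\le a_k\mu_0$ for every extremal tree. Applied to the subtrees rooted at level $i$, this gives
\begin{align}\label{eqn:sub}
\mu_{i+k}\le a_k\mu_i .
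\end{align}
Hence $a_{i+k}\le a_ia_k$, and $a_k^{1/k}\to\rho$ by Fekete's lemma.

Let $\mu_0\le1$ and $x'\in\Pre^k(X)$. The left side of \eqref{eqn:comp} is at most $\|x_\emptyset-x'\|$. By \eqref{eqn:n1}, the right side is at least $\delta\mu_k$. As $x_\emptyset\in\M$, taking the supremum over trees gives \eqref{eqn:low}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:up}}]
(a) Take $X\in\mathcal K_{\kappa/L^k}$, and put $\epsilon=d_H(X,\M)$ and $X_i=\Pre^i(X)$. By Lemma \ref{lem:lip}, $X_i\in\mathcal K_\kappa$ and $d_H(X_i,\M)\le L^k\epsilon$ for $0\le i\le k$. Choose a unit vector $p$ with
\begin{align*}
h_{\M}(p)-h_{X_k}(p)=d_H(X_k,\M).
\end{align*}
Let $x\in X_k$ and $x'\in\M$ attain these two support values. Repeated use of Lemma \ref{lem:mult} gives an adjoint tree of depth $k$ with root $(x,p)$ and $p_\sigma\in\Nc_{X_{k-|\sigma|}}(x_\sigma)$. By Lemma \ref{lem:comp}(b), it has $\mu_i\le L^i$.

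Since $x'\in\Pre^k(\M)$, Lemma \ref{lem:comp}(a) and \eqref{eqn:n2} give points $x'_\sigma\in\M$ with
\begin{align}\label{eqn:amp}
\begin{split}
d_H(X_k,\M)&=p^\top(x'-x)\\
&\le\sum_{|\sigma|=k}p_\sigma^\top(x'_\sigma-x_\sigma)\le\epsilon\mu_k .
\end{split}
\end{align}

Suppose (a) fails. Then there is a sequence of sets $X$ with $\epsilon\to0$ and $d_H(X_k,\M)>a\epsilon$. By \eqref{eqn:amp}, their trees have $\mu_k>a$. All entries of these finite trees are bounded, so a subsequence converges. The limit is an adjoint tree, because $G$ is continuous and $\Nc_{S_{xu}}$ has a closed graph. Along the sequence, $x_\sigma\in\M$ and
\begin{align*}
p_\sigma^\top x_\sigma\ge h_{\M}(p_\sigma)-L^k\epsilon\|p_\sigma\| ,
\end{align*}
so the limit is extremal. It has $\mu_0=1$ and $\mu_k\ge a>a_k$, which is impossible.

(b) Choose $N$ with $a_N<r^N$. Take $\eta\le\kappa/L^N$ from (a), with $k=N$ and $a=r^N$. Write a general index as $k=jN+i$ with $0\le i<N$. Applying (a) $j$ times and then Lemma \ref{lem:lip} $i$ times, we obtain
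\begin{align*}
d_H(\Pre^k(X),\M)\le L^ir^{jN}\eta\le(L/r)^N\eta\,r^k .
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cert}}]
Write $h_k=h_{C_k}$ and $h=h_{\M}$, as functions on the unit sphere. If $C_0\subseteq\inte(C_N)$, then $h_0<h_N\le h_{2N}\le h$. So
\begin{align*}
\tau=\max\frac{h-h_N}{h-h_0}
\end{align*}
lies in $[0,1)$, and $\tau C_0+(1-\tau)\M\subseteq C_N$. By Lemma \ref{lem:basic}, $\tau C_N+(1-\tau)\M\subseteq C_{2N}$, that is,
\begin{align*}
h_{2N}-h_N\ge(1-\tau)(h-h_N).
\end{align*}
The definition of $\tau$ gives $(1-\tau)(h-h_N)\le\tau(h_N-h_0)$, with equality at a maximizer. Evaluating at that point yields $\tau\le\gamma_N$. Using $h_{2N}\le h$ instead yields $\gamma_N\le\tau/(1-\tau)$.

By Lemma \ref{lem:basic}(d) and $(1-\tau)(h-h_0)\le h_N-h_0$,
\begin{align*}
d_H(C_{jN},\M)\le\tau^jd_H(C_0,\M)\le\frac{\tau^jd_H(C_0,C_N)}{1-\tau}.
\end{align*}
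This implies \eqref{eqn:cert}. Together with \eqref{eqn:low}, it also gives $\rho^N\le\tau\le\gamma_N$.

For large $N$, Theorem \ref{thm:main} gives $d_H(C_N,\M)\le\delta/2$. Then $C_0\subseteq\inte(C_N)$ by \eqref{eqn:n3}, and $\tau\le d_H(C_N,\M)/\delta\le1/2$. Therefore $\gamma_N\le2d_H(C_N,\M)/\delta$, and $\gamma_N^{1/N}\to\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:char}}]
(a) If $\rho=0$, Lemma \ref{lem:mult} provides the tree. Otherwise fix $r\in(0,\rho)$ and $K\ge1$. We claim that some extremal tree of depth $K$ has $\mu_0=1$ and $\mu_k\ge r^k$ for all $k\le K$.

If not, every extremal tree of depth $N\ge K$ with $\mu_0=1$ has a level $1\le k\le K$ with $\mu_k<r^k$. By \eqref{eqn:sub}, it has $\mu_N\le r^ka_{N-k}$. Thus
\begin{align*}
a_N/r^N\le\max_{1\le k\le K}a_{N-k}/r^{N-k}\quad\text{for }N\ge K.
\end{align*}
So $a_N/r^N$ is bounded, which contradicts $a_N\ge\rho^N$ and proves the claim.

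Let $K\to\infty$ and $r\uparrow\rho$. Since $\mu_k\le L^k$, a diagonal subsequence of these trees converges at every node. The limit is an infinite extremal tree with $\mu_0=1$ and $\mu_k\ge\rho^k$. The bound at its root follows from Theorem \ref{thm:low}. No extremal tree grows at a rate above $\rho$, because $\mu_k\le a_k\mu_0$.

(b) A seed forces $\rho<1$ by Theorem \ref{thm:main}. Conversely, let $\rho<r<1$. Apply Theorem \ref{thm:up}(b) with a rate in $(\rho,r)$, and take $X\in\mathcal K_\eta$ inside $\inte(\M)$. On the unit sphere, the functions $g_j=h_{\M}-h_{\Pre^j(X)}$ are nonnegative, $g_0$ is bounded away from zero, and $r^{-j}g_j\to0$ uniformly. Choose $N\ge1$ with $g_N\le r^Ng_0$.

Let $\lambda_0,\dots,\lambda_{N-1}$ be proportional to $r^{-j}$ and sum to one. Put $\Omega=\sum_{j<N}\lambda_j\Pre^j(X)$. Then $h_{\M}-h_\Omega=\sum_{j<N}\lambda_jg_j>0$, so $\Omega\subseteq\inte(\M)$. By Lemma \ref{lem:basic}(b),
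\begin{align*}
h_{\M}-h_{\Pre(\Omega)}\le\sum_{j<N}\lambda_jg_{j+1}\le r\sum_{j<N}\lambda_jg_j ,
\end{align*}
where we used $\lambda_{j-1}=r\lambda_j$ and $\lambda_{N-1}r^N=r\lambda_0$. This is \eqref{eqn:cw}. It implies $h_{\Pre(\Omega)}>h_\Omega$, so $\Omega$ is an RCIS and a seed.

If \eqref{eqn:cw} holds for some $r\in[0,1)$, then Lemma \ref{lem:basic}(d) gives $d_H(\Pre^k(\Omega),\M)\le r^k\Delta$. By \eqref{eqn:low}, $r\ge\rho$.

(c) Let $x'\in O_k\setminus\M$, let $x$ be its projection onto $\M$, and put $p=(x'-x)/\|x'-x\|$. By Lemma \ref{lem:mult}, $(x,p)$ is the root of an extremal tree. Lemma \ref{lem:comp}(a) with $X=O_0$ and \eqref{eqn:n2} give
\begin{align*}
\|x'-x\|\le\sum_{|\sigma|=k}p_\sigma^\top(x'_\sigma-x_\sigma)\le a_k\,d_H(O_0,\M).
\end{align*}
The second claim follows from \eqref{eqn:low}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limits}(a)}]
We index paths by time and write $G=G(0)$. A path satisfying \eqref{eqn:cycle} can be repeated with rescaled costates, so $r\le\rho$. It remains to construct one with $r=\rho$ when $\rho>0$.

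Take the infinite path of Theorem \ref{thm:char}(a), and put $\nu_t=(p_t,0)-G^\top p_{t+1}\in\Nc_{S_{xu}}(z_t)$. Call $z=(x,u)\in S_{xu}$ admissible if $Gz\in\M$. If $z$ is admissible and $p_t\in\Nc_{\M}(x)$, then
\begin{align*}
0=p_t^\top(x_t-x)=\nu_t^\top(z_t-z)+p_{t+1}^\top(x_{t+1}-Gz).
\end{align*}
Both terms on the right are nonnegative, so both vanish. Hence
\begin{align}\label{eqn:cs}
\nu_t\in\Nc_{S_{xu}}(z),\qquad p_{t+1}\in\Nc_{\M}(Gz).
\end{align}

Let $\Phi_0$ be the face of $\M$ exposed by $p_0$. Let $\Phi_{t+1}$ be the smallest face containing $Gz$ for all admissible $z$ with state in $\Phi_t$. By \eqref{eqn:cs} and induction, $p_t$ is normal to $\M$ at every point of $\Phi_t$. Each face determines the next, so there are $s\ge0$ and $1\le T\le F$ with $\Phi_{t+T}=\Phi_t$ for all $t\ge s$.

Map each $x\in\Phi_s$ to the set of states reached from it by $T$ admissible steps. This map has a closed graph and nonempty convex values in $\Phi_s$. By Kakutani's theorem, an admissible cycle of length $T$ starts at some $\hat x\in\Phi_s$. The costate tuples that make this cycle an extremal path form a closed convex cone. By \eqref{eqn:cs}, the cone contains $(p_{s+iT+j})_{j=0}^T$ for every $i\ge0$. For $r>\rho$ it therefore contains the tuple
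\begin{align*}
q_j(r)=\sum_{i\ge0}r^{-iT}p_{s+iT+j},\qquad 0\le j\le T .
\end{align*}
These series converge because $\|p_t\|\le a_t$, and they satisfy $q_T(r)=r^T(q_0(r)-p_s)$.

Choose $y$ with $y+\kappa\Ball\subseteq\M$. By \eqref{eqn:n1} and $\|p_t\|\ge\rho^t$,
\begin{align*}
q_0(r)^\top(\hat x-y)\ge\kappa\rho^s\sum_{i\ge0}(\rho/r)^{iT}.
\end{align*}
Hence $\|q_0(r)\|\to\infty$ as $r\downarrow\rho$. Divide the tuple by $\|q_0(r)\|$. Since $\|q_j\|\le L^j\|q_0\|$, a subsequence converges, and the limit satisfies \eqref{eqn:cycle} with $r=\rho$.

For rational polytopic data, this characterization defines $\rho$ by a first-order formula over the reals with rational coefficients. By effective quantifier elimination \cite{tarski}, a number so defined is algebraic and can be computed from the formula.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limits}(b)}]
We reduce from the emptiness problem for probabilistic automata, which is undecidable (see \cite{bt,bc}). Its input consists of rational row-stochastic $\ell\times\ell$ matrices $R_1,\dots,R_{J-1}$, a rational probability vector $v$, a vector $g\in\{0,1\}^\ell$ and a rational $\lambda\in(0,1)$. The question is whether $v^\top Rg>\lambda$ for some finite, possibly empty, product $R$ of the $R_j$.

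\emph{The matrices.} Put $q=2\one-g$ and $\omega(R)=v^\top Rq/(2-\lambda)$. Then $v^\top Rg>\lambda$ if and only if $\omega(R)<1$. Let $P_j=4R_j$ for $j<J$, and $P_J=4qv^\top/(2-\lambda)$. These matrices are nonnegative, and $P_j\one\ge2\one$.

Let $P$ be a product of $k$ of them. If $P_J$ does not occur, then $P\one=4^k\one$. If it occurs $i\ge1$ times, then
\begin{align*}
P\one=\frac{4^k}{2-\lambda}\,\omega(R^{(1)})\cdots\omega(R^{(i-1)})\,R^{(0)}q .
\end{align*}
Here $R^{(0)}$ is the product of the $R_j$ to the left of all occurrences, and $R^{(1)},\dots,R^{(i-1)}$ are the products between consecutive ones. In both cases the largest entry of $P\one$ is at most twice the smallest.

Let $\theta_k\ge1$ be the smallest entry of $P\one$ over all products of length $k$. If $\omega(R)\ge1$ for all $R$, then $4^k/2\le\theta_k\le4^k$. If $\omega(R)<1$ for some $R$, alternating the corresponding block with $P_J$ gives $\liminf_k\theta_k^{1/k}<4$. It thus suffices to build a system with $\rho=\lim_k\theta_k^{-1/k}$.

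\emph{The system.} The state is $x=(s,y)\in\R^J\times\R^\ell$ and the input is $u\in\R^\ell$. The set $D$ is the convex hull of $e_1,\dots,e_J$, and the next state is $(d,u)$. The safe set is given by
\begin{gather*}
-\one\le s\le2\one,\qquad0\le y\le2\one,\qquad0\le u\le\one,\\
u\le P_jy+(1-s_j)\one\quad(1\le j\le J).
\end{gather*}
The input $u=0$ is allowed at every state of $O_0$ and leads into $D\times\{0\}\subseteq O_0$. So $\M=O_0$. The input $u=\one$ is allowed on a neighborhood of $C_0=D\times\{\one\}$. So $C_0$ is an RCIS and a seed with $k_0=1$.

Let $Y_k=\{y\mid D\times\{y\}\subseteq C_k\}$, so that $Y_0=\{\one\}$. By convexity it is enough to test the vertices $s=e_j$. Hence $y\in Y_{k+1}$ if and only if $0\le y\le2\one$ and, for each $j$, some $u\in Y_k$ satisfies $0\le u\le\one$ and $u\le P_jy$.

\emph{Lower bound.} By induction, $y\in Y_k$ implies $Py\ge\one$ for all products $P$ of length $k$. Let $t=d_H(C_k,\M)/\delta$. If $t\le1$, taking convex combinations of $D\times\{0\}$ and $C_0+\delta\Ball$ gives $(D\times\{t\one\})+t\delta\Ball\subseteq\M$. By \eqref{eqn:n3}, $t\one\in Y_k$, so $t\theta_k\ge1$. The last inequality is trivial if $t>1$. Thus $d_H(C_k,\M)\ge\delta/\theta_k$.

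\emph{Upper bound.} Now let $t=1/\theta_k$ and start from $y=t\one$. Answer each index $j$ with $u=P_jy$, as long as this vector is at most $\one$. If that lasts for $k$ steps, then $y=\one$ by the definition of $\theta_k$. Otherwise, at the first failure $P_jy$ has an entry above $1$. Then $P_jy\ge\one/2$, and we take $u=\one/2$. In either case $u=\one$ is allowed from then on. Hence $t\one\in Y_{k+1}$.

For $x\in\M$ and $x_0\in C_0$, the pair $(1-t)(x,0)+t(x_0,\one)$ lies in $S_{xu}$ and has input $t\one$. Its state is therefore in $C_{k+2}$, so $d_H(C_{k+2},\M)\le\Delta/\theta_k$. With Theorem \ref{thm:main}, the two bounds give $\rho=\lim_k\theta_k^{-1/k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limits}(c)}]
Let $s_0=1$ and $s_{k+1}=(r+\epsilon_k)s_k$. For $s\ge0$ define
\begin{align*}
\psi(s)=rs+\sup_{k\ge0}\epsilon_k\max(2s-s_k,0).
\end{align*}
This function is continuous, convex and nondecreasing. It satisfies $\psi(s_k)\ge s_{k+1}$ and $0\le\psi(s)\le(r+2\epsilon_0)s$, where $r+2\epsilon_0<1$. Only indices with $s_k<2s$ contribute to the supremum, so $\psi(s)/s\to r$ as $s\downarrow0$.

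Take $f(z,d)=u$, with the compact convex safe set
\begin{align*}
|u|\le1,\qquad-1+\psi(1+u)\le x\le1-\psi(1-u).
\end{align*}
For each $u$ the interval of states is nonempty, and both of its ends are nondecreasing in $u$. Hence, for $s\in[0,1]$,
\begin{align*}
\Pre([s-1,1-s])=[\psi(s)-1,1-\psi(s)].
\end{align*}
So $\M=[-1,1]$, and $C_0=\{0\}$ is a seed. The errors $\xi_k=d_H(C_k,\M)$ obey $\xi_0=1$ and $\xi_{k+1}=\psi(\xi_k)$. By induction, $\xi_k\ge s_k\ge(r+\epsilon_k)^k$. Finally, $\xi_k\to0$ and $\xi_{k+1}/\xi_k\to r$, so $\rho=r$ by Theorem \ref{thm:main}.
\end{proof}

\end{document}
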